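# Sharp increasing propagation of chaos on path space for mixing Feynman–Kac and genetic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the law of $q$ out of $N$ particles of a genetic algorithm, observed up to time $n$, with its product limit. Under uniform two-sided bounds on the fitness ratios and mutation densities, Del Moral and Miclo bounded the relative entropy by a multiple of $qn/N$. Under the same assumption we show that its exact order is $q^2S_n/N^2$, where $S_n=O(n)$ is explicit. We identify it with the relative entropy of two explicit Gaussian measures, up to a relative error $O(q^{-1/2})$. The total variation distance equals that of the same Gaussian pair up to $O(q^{-1/8})$. These estimates are uniform in $n$ and in $N\ge q$. For square integrable mutation densities we prove the upper bound $c(n)q^2/N^2$, with $c(n)$ linear under uniform integrability and positivity bounds.

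*Key words and phrases.* Genetic algorithms, Feynman–Kac formula, propagation of chaos, relative entropy, cavity method, Carleman–Fredholm determinant.

## 1. Introduction

Increasing propagation of chaos asks how many particles of an interacting system can be observed, and for how long, before their dependence becomes visible. For mixing genetic models, Del Moral and Miclo [5] proved that $q$ particles observed up to time $n$ are asymptotically independent when $qn=o(N)$.

Under their hypothesis we find the necessary and sufficient condition. When the interaction does not fade with time, it is $q^2n=o(N^2)$. For growing blocks we also compute the relative entropy and the total variation distance throughout the transition.

Section 1.1 recalls the model, Section 1.2 contains the results, and Section 1.3 relates them to earlier work.

We write $\mathrm{Ent}(\mu|\nu)$ for relative entropy and $d_{\rm tv}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, which is half the norm used in [5]. Hilbert and operator norms are denoted by $\|\cdot\|$, the supremum norm by $\|\cdot\|_\infty$ and the Hilbert–Schmidt norm by $\|\cdot\|_{\rm HS}$. For a Hilbert-valued random variable we put $[Z]_\alpha=(\mathbb E\|Z\|^\alpha)^{1/\alpha}$.

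### 1.1. Feynman–Kac flows and genetic particle systems

Let $E_p$, $p\ge0$, be measurable spaces with countably generated $\sigma$-fields. We are given a probability $\eta_0$ on $E_0$, Markov kernels $K_p$ from $E_{p-1}$ to $E_p$, and bounded, strictly positive fitness functions $g_p$ on $E_p$. The Feynman–Kac flow is

$$\eta_p=\Phi_p(\eta_{p-1}),\qquad \Phi_p(\mu)(f)=\frac{\mu(g_{p-1}K_pf)}{\mu(g_{p-1})}.\tag{1}$$

Generation $p$ of the particle system is $\xi_p=(\xi_p^1,\dots,\xi_p^N)$, with empirical measure $m_p$. Put $\mathcal F_p=\sigma(\xi_0,\dots,\xi_p)$, with $\mathcal F_{-1}$ trivial. Given $\mathcal F_{p-1}$, the $\xi_p^i$ are independent with law $\mu_p$, where $\mu_0=\eta_0$ and $\mu_p=\Phi_p(m_{p-1})$.

Let $\mathbb P^{(N,q)}_{[r,n]}$ be the law of the paths $(\xi_r^i,\dots,\xi_n^i)$, $1\le i\le q$, and let $\eta_{[r,n]}=\eta_r\otimes\cdots\otimes\eta_n$. As in the entropy estimates of [5], a path follows a label and not an ancestral line. We abbreviate

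$$P=\mathbb P^{(N,q)}_{[0,n]},\qquad \Pi=\eta_{[0,n]}^{\otimes q}.$$

Throughout, $K_p(x,dy)=k_p(x,y)\eta_p(dy)$ with $k_p$ jointly measurable. For a real function on $E_p$, $\|\cdot\|$ is the $L^2(\eta_p)$ norm. We use three conditions, each stronger than the one before.

$(\mathcal L)$ For each $p$, both $\sup_{x,x'}g_p(x)/g_p(x')$ and $\sup_x\|k_p(x,\cdot)\|$ are finite.

$(\mathcal U)$ There are $\kappa\ge1$ and $\delta>0$ such that, for all $p,x,x'$,

$$g_p(x)\le\kappa g_p(x'),\qquad \|k_p(x,\cdot)\|\le\kappa,\qquad \eta_p\big(k_p(x,\cdot)<\delta\big)\le\frac1{4\kappa^4}.$$

$(\mathcal M)$ There is $\kappa\ge1$ such that $g_p(x)\le\kappa g_p(x')$ and $\kappa^{-1}\le k_p(x,y)\le\kappa$ for all $p,x,x',y$.

Condition $(\mathcal L)$ follows from conditions $(\mathcal G)$ and $(\mathcal K)_2$ of [5], and $(\mathcal M)$ is condition (10) of that paper. The path space assertions of [5, Theorem 1.1] are

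$$\mathrm{Ent}(P|\Pi)\le c(n)\frac qN\ \text{ under }(\mathcal G),(\mathcal K)_2,\qquad \mathrm{Ent}(P|\Pi)\le C\frac{qn}N\ \text{ under }(\mathcal M).\tag{2}$$

### 1.2. Statement of the main results

Put $\bar g_p=g_p/\eta_p(g_p)$ and

$$a_p(x,y)=\bar g_{p-1}(x)\big(k_p(x,y)-1\big),\qquad s_p=(\eta_{p-1}\otimes\eta_p)(a_p^2),\qquad S_n=\sum_{p=1}^ns_p.\tag{3}$$

Let $\bar E$ be the disjoint union of $E_0,\dots,E_n$, let $\bar\eta=\sum_{p\le n}\eta_p$, and let $\mathbb H=L^2(\bar\eta)$. Let $A$ be the integral operator on $\mathbb H$ whose kernel is $A(y,x)=a_p(x,y)$ for $x\in E_{p-1}$, $y\in E_p$, and zero otherwise. It is nilpotent and Hilbert–Schmidt, so

$$\Gamma=(I-A)^{-1}(I-A^*)^{-1}-I\tag{4}$$

is self-adjoint and Hilbert–Schmidt. Its eigenvalues $\gamma_i>-1$ depend on $n$, but not on $q$ or $N$. Finally, set

$$\lambda=\frac qN,\qquad \tau=\frac{q^2S_n}{N^2},\qquad \mathbb G_\lambda=\bigotimes_i\mathcal N(0,1+\lambda\gamma_i),$$

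and

$$\mathcal H=\mathrm{Ent}(\mathbb G_\lambda|\mathbb G_0)=\frac12\sum_i\big(\lambda\gamma_i-\log(1+\lambda\gamma_i)\big)=-\frac12\log{\det}_2(I+\lambda\Gamma).\tag{5}$$

**THEOREM 1.1.** *Assume $(\mathcal M)$. There are constants $c,C\in(0,\infty)$, depending only on $\kappa$, such that for all $n\ge1$ and $1\le q\le N$,*

$$c\,\frac{q^2S_n}{N^2}\le\mathrm{Ent}(P|\Pi)\le C\,\frac{q^2S_n}{N^2},\tag{6}$$

$$\big|\mathrm{Ent}(P|\Pi)-\mathcal H\big|\le\frac C{\sqrt q}\,\mathcal H,\tag{7}$$

$$\big|d_{\rm tv}(P,\Pi)-d_{\rm tv}(\mathbb G_\lambda,\mathbb G_0)\big|\le Cq^{-1/8}.\tag{8}$$

*If moreover $S_n\ge s_*>0$, then, with $c_*>0$ depending only on $\kappa$ and $s_*$,*

$$c_*\min(1,\sqrt\tau)\le d_{\rm tv}(P,\Pi)\le C\min(1,\sqrt\tau).\tag{9}$$

An upper bound of order $q^2/N^2$ needs less than $(\mathcal M)$.

**THEOREM 1.2.** *Under $(\mathcal L)$, for each $n$ there is $c(n)<\infty$ such that $\mathrm{Ent}(P|\Pi)\le c(n)q^2/N^2$ for all $1\le q\le N$. Under $(\mathcal U)$ there is $C=C(\kappa,\delta)$ such that, for all $0\le r\le n$ and $1\le q\le N$,*

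$$\mathrm{Ent}\big(\mathbb P^{(N,q)}_{[r,n]}\,\big|\,\eta_{[r,n]}^{\otimes q}\big)\le C(n-r+1)\frac{q^2}{N^2}.\tag{10}$$

**REMARK 1.3.** Both bounds in (2) thus gain a factor $q/N$. By (6), no further gain in order is possible when $S_n$ is of order $n$; see Example 2.4. For instance, $\sqrt N$ particles can be followed for $o(N)$ generations, where (2) allows $o(\sqrt N)$. We do not address the other assertions of [5, Theorem 1.1], which concern a single time.

**COROLLARY 1.4.** *Fix a model satisfying $(\mathcal M)$, and let $q=q(N)\le N$ and $n=n(N)$ be arbitrary. As $N\to\infty$,*

$$\mathrm{Ent}(P|\Pi)\to0\iff d_{\rm tv}(P,\Pi)\to0\iff q^2S_n/N^2\to0,$$

*and $d_{\rm tv}(P,\Pi)\to1$ if and only if $q^2S_n/N^2\to\infty$. If $q\to\infty$, $q/N\to0$ and $(q/N)\|\Gamma\|_{\rm HS}\to t<\infty$, then*

$$\mathrm{Ent}(P|\Pi)\to t^2/4,\qquad d_{\rm tv}(P,\Pi)\to\operatorname{erf}(t/4).$$

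### 1.3. Notes and contents

Increasing propagation of chaos was introduced by Ben Arous and Zeitouni [2]. Both [2] and [5] bound the entropy of the whole system and pass to a block by Csiszár's inequality. The factor $q/N$ is lost at that step.

For Feynman–Kac models, expansions of block laws in powers of $1/N$ were obtained by Del Moral, Doucet and Peters [3] and by Del Moral, Patras and Rubenthaler [6]. Karjalainen, Lee, Singh and Vihola [10] give time-uniform bounds for $q=o(N)$ particles at one time, under strong mixing. For $q=N$ and fixed $n$, the likelihood ratio and the covariance $I+\Gamma$ appear in the fluctuation theory of Del Moral and Guionnet [4], which follows Shiga and Tanaka [15].

The entropy rate $(q/N)^2$ was discovered by Lacker [11] for interacting diffusions. It was made uniform in time by Lacker and Le Flem [12], and extended to nonlinear interactions by Arnese and Lacker [1]. In these works the path space constants grow at least exponentially with the horizon, while the sharp uniform estimates concern time marginals and need a small interaction. Matching lower bounds on a fixed horizon are proved for a Coulomb system in [17].

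The closest exact results concern the Curie–Weiss model. Jalowy, Kabluchko, Löwe and Marynych [8] study total variation for $q$ proportional to $N$. Jalowy, Löwe and Terveer [9] find the entropy constant for $q=o(N)$, and quote from earlier work a saddle-point formula which is (5) with one eigenvalue. To our knowledge, the joint threshold in $(q,n)$ and the horizon-free estimates (6)–(9) are new.

We do not use an entropy hierarchy. We first linearize the conditional law of one coordinate $\xi_p^j$ given all the others, in the spirit of the cavity method [16]. Conditioning on a block of paths then gives a closed linear equation in $\mathbb H$, whose inverse is bounded independently of $n$. Solving it turns the log-likelihood ratio into a quadratic form in martingale differences. We treat that form by Lindeberg's replacement method, as is done for multilinear polynomials in [13].

Section 2 studies the linearized model and gives examples. Section 3.1 proves Theorem 1.2. Sections 3.2–3.5, which do not depend on it, prove Theorem 1.1 and Corollary 1.4.

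## 2. The linearized model

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ (and on $\delta$ under $(\mathcal U)$), and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

We use two classical inequalities. First, the mean of $N$ independent centered Hilbert-valued variables bounded by $1$ has $[\cdot]_\alpha$ norm at most $C_\alpha/\sqrt N$ [14]. Second, let $M$ be a real martingale started at $0$, with increments bounded by $C$ and predictable variation bounded by a constant $v$. Rosenthal's inequality [7, Theorem 2.12] gives

$$\mathbb E|M|^\alpha\le C(v^{\alpha/2}+v),\qquad 2\le\alpha\le4.\tag{11}$$

### 2.1. Stability and moment estimates

By (1), $\eta_{p-1}(\bar g_{p-1}k_p(\cdot,y))=1$ for almost every $y$. We reset $k_p(\cdot,y)=1$ on the exceptional set. Then $a_p$ is centered in each variable, for every value of the other.

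Let $\rho_p=d\mu_p/d\eta_p$. We have $\rho_0=1$ and

$$\rho_p=1+\frac{h_p}{G_{p-1}},\qquad h_p(y)=m_{p-1}(a_p(\cdot,y)),\qquad G_p=m_p(\bar g_p).\tag{12}$$

We set $h_0=0$. Under $(\mathcal M)$, $\rho_p$ and $G_p$ lie in $[\kappa^{-1},\kappa]$, and $|a_p|\le\kappa^2$.

Put $Q_pf=\bar g_{p-1}K_pf$ and $Q_{p,r}=Q_{p+1}\cdots Q_r$, so that $\eta_pQ_{p,r}=\eta_r$. The next lemma adapts the semigroup argument of [5, Section 3] to $(\mathcal U)$.

**LEMMA 2.1.** *Assume $(\mathcal U)$. There is $\beta=\beta(\kappa,\delta)<1$ such that, for every bounded Hilbert-valued $f$ on $E_r$ with $\eta_r(f)=0$,*

$$\|Q_{p,r}f\|_\infty\le C\beta^{r-p}\|f\|_\infty,\qquad p\le r,\tag{13}$$

$$[m_r(f)]_\alpha\le C\|f\|_\infty/\sqrt N,\qquad \alpha\le8.\tag{14}$$

*In particular $[G_r-1]_8+[\rho_r-1]_8\le C/\sqrt N$. Under $(\mathcal L)$ the same holds for $r\le n$, with $\beta=1$ and constants depending on $n$ and the model.*

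**PROOF.** Let $g_{p,r}=Q_{p,r}1$, so that $\eta_p(g_{p,r})=1$. If $g_{p,r}\le\kappa^4$, then $\|g_{p,r}\|\le\kappa^2$, and Cauchy–Schwarz gives $g_{p-1,r}=\bar g_{p-1}K_pg_{p,r}\le\kappa^4$. By backward induction $g_{p,r}\le\kappa^4$ for all $p\le r$. The last part of $(\mathcal U)$ now gives

$$\eta_p\big(\min\{k_p(x,\cdot),k_p(x',\cdot)\}\,g_{p,r}\big)\ge\delta/2.$$

Hence $g_{p-1,r}\ge\delta/(2\kappa)$, and the Markov kernel $f\mapsto K_p(g_{p,r}f)/K_p(g_{p,r})$ contracts oscillations by the factor $\beta=1-\delta/(2\kappa^4)$.

The kernel $K_{p,r}f=Q_{p,r}f/g_{p,r}$ is a product of $r-p$ such kernels. So the range of $K_{p,r}f$ has diameter at most $2\beta^{r-p}\|f\|_\infty$. The average of $K_{p,r}f$ under $g_{p,r}\eta_p$ is zero, and (13) follows.

Next let $c_p=\mu_p(Q_{p,r}f)/\mu_p(g_{p,r})$, an $\mathcal F_{p-1}$-measurable average of $K_{p,r}f$. We have $c_0=0$ and $c_{p+1}=m_p(Q_{p,r}f)/m_p(g_{p,r})$ for $p<r$. Telescoping,

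$$m_r(f)=\sum_{p=0}^r\frac{(m_p-\mu_p)\big(g_{p,r}(K_{p,r}f-c_p)\big)}{m_p(g_{p,r})}.$$

By conditional independence, term $p$ has norm at most $C\beta^{r-p}\|f\|_\infty/\sqrt N$. This proves (14). For the particular cases, apply (14) to $\bar g_r-1$ and to the $L^2(\eta_r)$-valued function $x\mapsto a_r(x,\cdot)$.

Under $(\mathcal L)$, the finitely many $g_{p,r}$ with $r\le n$ are bounded above and away from zero, and no contraction is needed. ∎

To obtain $S_n$ in place of $n$, we need moments in terms of $L^2$ norms.

**LEMMA 2.2.** *Assume $(\mathcal M)$ and let $\Delta_p=\rho_p-1-h_p$. For $p\ge1$,*

$$\mathbb E\|h_p\|^2\le Cs_p/N,\qquad \mathbb E\|\Delta_p\|^2\le Cs_p/N^2.\tag{15}$$

**PROOF.** We show that every bounded real $f$ with $\eta_p(f)=0$ satisfies

$$\mathbb E\big[m_p(f)^2\big(1+N(G_p-1)^2\big)\big]\le C\|f\|^2/N.$$

Taking $f=a_{p+1}(\cdot,y)$ and integrating in $y$ then gives (15), because $|\Delta_{p+1}|\le\kappa|h_{p+1}||G_p-1|$.

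Write $m_p=\mu_p+\tilde m$. Since $|\mu_p(f)|\le\|f\|\,\|\rho_p-1\|$, the contribution of $\mu_p(f)$ is handled by Cauchy–Schwarz and Lemma 2.1. Expanding sums of conditionally independent centered variables gives

$$\mathbb E[\tilde m(f)^2|\mathcal F_{p-1}]\le\frac{C\|f\|^2}N,\qquad \mathbb E[\tilde m(f)^2\tilde m(\bar g_p)^2|\mathcal F_{p-1}]\le\frac{C\|f\|^2}{N^2}.$$

Finally, $G_p-1=\tilde m(\bar g_p)+\mathbb E[G_p-1|\mathcal F_{p-1}]$, and the last term has second moment at most $C/N$. ∎

### 2.2. The fluctuation operators

Assume $(\mathcal M)$, fix $n$, and write $S=S_n$. A bounded kernel $T$ on $\bar E$ acts on finite signed measures by $T\nu(y)=\int T(y,x)\nu(dx)$. A function $u$ is identified with the measure $u\bar\eta$. Define

$$B=A+A^*-A^*A,\qquad b(x)=\|B\delta_x\|.$$

The kernel of $B$ is symmetric and bounded by $C$. It vanishes between $E_p$ and $E_r$ when $|p-r|>1$, so $b\le C$. Also $B\eta_p=0$ for all $p$. For $0\le j\le N$ put

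$$R_j=\big(I-(1-j/N)B\big)^{-1},\qquad J_j=R_jB.$$

Call an operator *admissible* if it has the form $T=\alpha B+BT'B$, with $T'$ self-adjoint and $|\alpha|+\|T'\|\le C$. Its kernel $\alpha B(x,y)+\langle B\delta_x,T'B\delta_y\rangle$ is symmetric and satisfies

$$|T(x,y)|\le C,\qquad \|T\delta_x\|\le Cb(x),\qquad T\eta_p=0.\tag{16}$$

**LEMMA 2.3.** *We have $\|R_j\|\le C$, and $1+t\gamma_i\asymp1$ for $0\le t\le1$. The operators $J_j$ and $J_jJ_l$ are admissible, and $J_j=\Gamma(I+j\Gamma/N)^{-1}$. Moreover,*

$$\bar\eta(b^2)\asymp\sum_i\gamma_i^2\asymp S,\qquad \mathcal H\asymp\tau.\tag{17}$$

**PROOF.** The operator $A^*$ sends $f\in L^2(\eta_p)$ to $Q_p(f-\eta_pf)$, a centered function on $E_{p-1}$ bounded by $C\|f\|$. Different values of $p$ have orthogonal images under $(A^*)^k$. So (13) gives $\|A^k\|\le C\beta^{k-1}$ for $k\ge1$.

Thus $I-A$ and its inverse have norms at most $C$, and the spectrum of

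$$I-B=(I-A^*)(I-A)=(I+\Gamma)^{-1}$$

lies in $[c,C]$. This gives the bounds on $R_j$ and $1+t\gamma_i$, and the formula for $J_j$. Admissibility follows from $J_j=B+(1-j/N)BR_jB$ and $J_jJ_l=BR_jR_lB$.

The kernels of $A$, $A^*$ and $A^*A$ have disjoint supports. Therefore $\bar\eta(b^2)=\|B\|_{\rm HS}^2=2S+\|A^*A\|_{\rm HS}^2\asymp S$. The same order holds for $\Gamma=(I-B)^{-1}B$. Finally, Taylor's formula gives

$$\mathcal H=\frac12\sum_i\int_0^\lambda\frac{(\lambda-t)\gamma_i^2}{(1+t\gamma_i)^2}\,dt\asymp\lambda^2S.\tag{18}$$

∎

### 2.3. Examples

**EXAMPLE 2.4.** Assume $(\mathcal M)$ with $K_p=K$ independent of $p$. Then $\eta_p\ge\kappa^{-2}\eta_1$ for $p\ge1$. Hence, for $p\ge2$,

$$s_p\ge c\iint d_{\rm tv}\big(K(x,\cdot),K(x',\cdot)\big)^2\,\eta_1(dx)\,\eta_1(dx').$$

So $S_n$ grows linearly, unless $K(x,\cdot)$ is $\eta_1$-almost everywhere independent of $x$.

For an explicit case, take $E_p=\{-1,1\}$, $g_p=1$, $\eta_p$ uniform and $k_p(x,y)=1+\vartheta xy$, with $0<|\vartheta|<1$. Then $S_n=n\vartheta^2$. On the coordinate functions $A$ is $\vartheta$ times the shift, and $I+\Gamma$ has entries $\vartheta^{|p-r|}(1-\vartheta^{2\min(p,r)+2})/(1-\vartheta^2)$. Consequently

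$$\lim_{n\to\infty}\frac{\|\Gamma\|^2_{\rm HS}}n=\frac{\vartheta^4}{(1-\vartheta^2)^2}+\frac{2\vartheta^2}{(1-\vartheta^2)^3}.$$

**EXAMPLE 2.5.** Let $K_p(x,\cdot)$ be Gaussian on $\mathbb R^d$, with identity covariance and mean of norm at most $r_0$. Suppose the fitness ratios are uniformly bounded. For $p\ge1$, $\eta_p$ is a mixture of such Gaussians, so $|\log k_p(x,y)|\le2r_0|y|+r_0^2/2$. Thus $(\mathcal U)$ and (10) hold, although $(\mathcal M)$ fails in general.

## 3. Sharp propagation of chaos

### 3.1. Entropy estimates for square integrable mutations

Here we reveal the block one generation at a time. For $0\le i\le q$, let $\mathcal O_{p,i}$ be generated by the first $q$ particles of the generations before $p$, together with $\xi_p^1,\dots,\xi_p^i$. Thus $\mathcal O_{p,q}=\mathcal O_{p+1,0}$.

**LEMMA 3.1.** *If $Z$ is Hilbert-valued, bounded and $\mathcal F_{p-1}$-measurable, and $i<q$, then*

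$$\big[\mathbb E(Z|\mathcal O_{p,i+1})-\mathbb E(Z|\mathcal O_{p,i})\big]_2\le8\,[Z]_4\,[\rho_p-1]_4.$$

**PROOF.** Write $\mathbb E'$ for expectation given $\mathcal O_{p,i}$, and put $Z'=Z-\mathbb E'Z$ and $\hat\rho=\mathbb E'\rho_p$. The next observation $y=\xi_p^{i+1}$ has conditional density $\hat\rho$. By Bayes' formula, the increment equals $\mathbb E'[Z'(\rho_p-\hat\rho)(y)]/\hat\rho(y)$.

Factor $\rho_p-\hat\rho$ as a difference of squares. Cauchy–Schwarz gives

$$\big\|\mathbb E'[Z'(\rho_p-\hat\rho)(y)]\big\|^2\le4\hat\rho(y)\,\mathbb E'\big[\|Z'\|^2(\sqrt{\rho_p}-\sqrt{\hat\rho})^2(y)\big].$$

So the increment has norm at most $2[Z']_4[\sqrt{\rho_p}-\sqrt{\hat\rho}]_4$. We conclude with $|\sqrt u-1|\le|u-1|$ and Jensen's inequality. ∎

**PROOF OF THEOREM 1.2.** For bounded Hilbert-valued $f$ on $E_p$ with $\eta_p(f)=0$, put

$$\hat m_p(f)=m_p(f)/G_p,\qquad e_p(f)=\big[\mathbb E(\hat m_p(f)|\mathcal O_{p+1,q})\big]_2.$$

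By Lemmas 2.1 and 3.1, each of the $q$ martingale increments between $\mathcal O_{p+1,0}$ and $\mathcal O_{p+1,q}$ has norm at most $C\|f\|_\infty/N$. These increments are orthogonal. Lemma 2.1 also gives

$$[\hat m_p(f)-m_p(f)]_2\le C[m_p(f)]_4[G_p-1]_4\le C\|f\|_\infty/N.$$

Therefore

$$e_p(f)\le\big[\mathbb E(m_p(f)|\mathcal O_{p,q})\big]_2+C\sqrt q\,\|f\|_\infty/N.$$

Next,

$$\mathbb E\big(m_p(f)\,\big|\,\mathcal F_{p-1}\vee\mathcal O_{p,q}\big)=\mu_p(f)+\frac1N\sum_{i\le q}\big(f(\xi_p^i)-\mu_p(f)\big).$$

The last term has norm at most $\sqrt q\|f\|_\infty/N$. Also $\mu_p(f)=\hat m_{p-1}(Q_pf)$ for $p\ge1$, and $\mu_0(f)=0$. With $e_{-1}=0$, we obtain

$$e_p(f)\le e_{p-1}(Q_pf)+C\sqrt q\,\|f\|_\infty/N.$$

Iterating and using (13) gives $e_p(f)\le C\sqrt q\|f\|_\infty/N$. We apply this at time $p-1$ to $x\mapsto a_p(x,\cdot)$. By (12),

$$\big[\mathbb E(\rho_p-1|\mathcal O_{p,q})\big]_2^2\le Cq/N^2.$$

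Now apply the chain rule for entropy to the $q(n-r+1)$ coordinates, in the order in which they are revealed. The conditional density of $\xi_p^{i+1}$ is $\mathbb E(\rho_p|\mathcal A)$ for some $\mathcal A\subset\mathcal O_{p,i}$. Since $\mathrm{Ent}(\rho\eta_p|\eta_p)\le\|\rho-1\|^2$, each coordinate contributes at most $Cq/N^2$. This proves (10). Under $(\mathcal L)$ the argument is the same, with constants depending on $n$. ∎

### 3.2. Conditional laws of a single coordinate

From now on we assume $(\mathcal M)$ and put $\varepsilon=\sqrt S/N$, so that $\tau=q^2\varepsilon^2$. Time indices range over $0,\dots,n$. Define

$$\chi^j=\sum_p\delta_{\xi_p^j},\qquad W=\frac1N\sum_{j=1}^NB\chi^j.$$

Let $V^j$ be the random function on $\bar E$ whose restriction to $E_p$ is the conditional $\eta_p$-density of $\xi_p^j$, given all other coordinates of $(\xi_0,\dots,\xi_n)$. The following lemma is proved at the end of this subsection.

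**LEMMA 3.2.** *We have $c\le V^j\le C$, and $r^j=V^j-1-W$ satisfies $[r^j]_2\le C\varepsilon$.*

We now reveal the system one path at a time. Let $\mathcal G_j$ be generated by the first $j$ paths, and let

$$\mathcal G_{j,p}=\mathcal G_{j-1}\vee\sigma(\xi_0^j,\dots,\xi_{p-1}^j).$$

These $\sigma$-fields increase in the lexicographic order of $(j,p)$. Define $u^j$ on $E_p$ by $1+u^j=\mathbb E(V^j|\mathcal G_{j,p})$. This is the conditional density of $\xi_p^j$ given $\mathcal G_{j,p}$, and it lies in $[c,C]$. The innovations

$$\nu_p^j=\delta_{\xi_p^j}-(1+u^j)\eta_p$$

are martingale differences. Put $\nu^j=\sum_p\nu_p^j$.

Consider a sum $v$ of terms $T_l\nu_p^l$ over a deterministic set of pairs $(l,p)$ involving at most $j$ values of $l$, with each $T_l$ admissible. By (16), $v(y)$ is a martingale with bounded increments and predictable variation at most $Cjb(y)^2$. Since $b\le C$, (11) gives

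$$\mathbb E|v(y)|^\alpha\le Cj^{\alpha/2}b(y)^2,\qquad2\le\alpha\le4.\tag{19}$$

**PROPOSITION 3.3.** *Let $M_j=N^{-1}\sum_{l\le j}J_l\nu^l$, with $M_0=0$. For $1\le j\le N$,*

$$[u^j-M_{j-1}]_2\le C\varepsilon,\tag{20}$$

$$[u^j]_2+[M_{j-1}]_2\le C\sqrt j\,\varepsilon,\qquad \mathbb E\bar\eta(|u^j|^3)\le C\sqrt j\,\varepsilon^2,\qquad \mathbb E\bar\eta(|u^j|^4)\le C\varepsilon^2.\tag{21}$$

**PROOF.** Let $W_j=\mathbb E(W|\mathcal G_j)$. For $l>j$, the conditional density of $\xi_p^l$ given $\mathcal G_j$ is the restriction to $E_p$ of $1+W_j+\mathbb E(r^l|\mathcal G_j)$. Since $B1=0$,

$$W_j=\frac1N\sum_{l\le j}B\chi^l+\Big(1-\frac jN\Big)BW_j+\frac1N\sum_{l>j}B\,\mathbb E(r^l|\mathcal G_j).$$

We solve this equation for $W_j$. By Lemmas 2.3 and 3.2,

$$[W_j-Y_j]_2\le C\varepsilon,\qquad\text{where}\quad Y_j=\frac1NR_j\sum_{l\le j}B\chi^l.$$

From $R_j^{-1}=R_{j-1}^{-1}+B/N$ we get the exact recursion

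$$Y_j-Y_{j-1}=\frac1NJ_j(\chi^j-Y_{j-1}).\tag{22}$$

The band structure of $B$ gives $\|B\chi^l\|^2\le3\sum_pb(\xi_p^l)^2$, and each $\xi_p^l$ has density at most $\kappa$. Hence $[B\chi^l]_2\le C\sqrt S$ and $[Y_{j-1}]_2\le C\sqrt S$. By (22), $[Y_j-Y_{j-1}]_2\le C\varepsilon$.

Now write

$$V^j-1-Y_{j-1}=(W-W_j)+r^j+(W_j-Y_j)+(Y_j-Y_{j-1}),$$

and on each $E_p$ condition on $\mathcal G_{j,p}$. Since $\mathcal G_{j-1}\subset\mathcal G_{j,p}\subset\mathcal G_j$, the left side becomes $u^j-Y_{j-1}$ and the first term on the right disappears. This operation contracts $[\cdot]_2$, so $[u^j-Y_{j-1}]_2\le C\varepsilon$. Summing (22),

$$Y_j-M_j=\frac1N\sum_{l\le j}J_l(u^l-Y_{l-1}),$$

which has norm at most $C\varepsilon$ because $j\le N$. This proves (20).

For $2\le\alpha\le4$, (17) and (19) give $\mathbb E\bar\eta(|M_{j-1}|^\alpha)\le CS(\sqrt j/N)^\alpha$. Since $u^j$ is bounded, we also have

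$$|u^j|^\alpha\le C|u^j-M_{j-1}|^2+C|M_{j-1}|^\alpha.$$

Together with (20) and $j\le N$, these bounds give (21). ∎

**PROOF OF LEMMA 3.2.** Put $s_0=s_{n+1}=0$ in this proof. It suffices to bound $V^j$ and to show that

$$\mathbb E\,\eta_p\big((r^j)^2\big)\le C(s_p+s_{p+1})/N^2.\tag{23}$$

On $E_n$ we have $V^j=\rho_n$ and $W=h_n$, so (15) applies. Fix $p<n$ and abbreviate

$$a_x=a_{p+1}(x,\cdot),\quad \rho=\rho_{p+1},\quad h=h_{p+1},\quad G=G_p,\quad s=s_{p+1},\quad X=\xi_p^j.$$

Let $\rho^x$ and $G^x$ be the values of $\rho$ and $G$ when $X$ is replaced by $x$. The system has density $\prod_{r,l}\rho_r(\xi_r^l)$ with respect to $\eta_{[0,n]}^{\otimes N}$. Hence, on $E_p$,

$$V^j=\frac{\rho_p\,\pi}{\mu_p(\pi)},\qquad \pi(x)=\prod_{l=1}^N\big(1+t_x(\xi_{p+1}^l)\big),\qquad t_x=\frac{\rho^x}\rho-1.$$

By (12),

$$Nt_x=\frac{a_x-a_X-(\bar g_p(x)-\bar g_p(X))(\rho-1)}{G^x\rho}.$$

Thus $|t_x|\le C/N$, while $1+t_x\ge\kappa^{-2}$. It follows that $\pi$ and $V^j$ lie in $[c,C]$. The same formula gives

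$$|Nt_x-(a_x-a_X)|\le C|h|+C|a_x-a_X|\big(|G-1|+N^{-1}\big).\tag{24}$$

*Linearization of $\pi$.* Put

$$z(x)=(m_{p+1}-\mu_{p+1})(a_x),\qquad \mathcal R(x)=\pi(x)-1-z(x)+z(X).$$

Given $\mathcal F_p$, the variables $t_x(\xi_{p+1}^l)$ are independent and centered, with variance

$$v_x\le CN^{-2}\min\{1,\ \|a_x\|^2+\|a_X\|^2+\|h\|^2\}.$$

By orthogonality, $\pi(x)-1-\sum_lt_x(\xi_{p+1}^l)$ has conditional second moment

$$(1+v_x)^N-1-Nv_x\le CN^2v_x^2\le Cv_x.$$

Also $\sum_lt_x(\xi_{p+1}^l)=(m_{p+1}-\mu_{p+1})(Nt_x)$. Using (24), we get

$$\mathbb E[\mathcal R(x)^2|\mathcal F_p]\le\frac CN\Big(\|h\|^2+\big(\|a_x\|^2+\|a_X\|^2\big)\big((G-1)^2+N^{-1}\big)\Big).$$

The variable $G$ is within $C/N$ of a function of the other particles of generation $p$. Given those particles and $\mathcal F_{p-1}$, $X$ has density at most $\kappa$. So Lemma 2.1 gives $\mathbb E[\|a_X\|^2(G-1)^2]\le Cs/N$. With (15), we conclude that

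$$\mathbb E\,\eta_p(\mathcal R^2)\le Cs/N^2.\tag{25}$$

*Normalization.* We have

$$\pi-\mu_p(\pi)=z-\mu_p(z)+\mathcal R-\mu_p(\mathcal R),\qquad \mu_p(\pi)-1=\mu_p(z)-z(X)+\mu_p(\mathcal R).$$

Since $z$ is bounded and $\mu_p(\pi)\ge c$, it follows that

$$|V^j-\rho_p-z|\le C\big(|z||\rho_p-1|+|z||z(X)|+|\mu_p(z)|+|\mathcal R|+|\mu_p(\mathcal R)|\big).$$

We check that the square of each term has $\mathbb E\eta_p$-integral at most $Cs/N^2$.

- For the first, $\mathbb E[z(x)^2|\mathcal F_p]\le C\|a_x\|^2/N$, and $\mathbb E(\rho_p(x)-1)^2\le C/N$ for every $x$ by (12) and (14).
- For the second, use $2z(x)^2z(X)^2\le z(x)^4+z(X)^4$. Since $a_x$ is bounded, $\mathbb E[z(x)^4|\mathcal F_p]\le C\|a_x\|^2/N^2$, and this holds for $x=X$ too.
- For the third, $\mu_p(z)=(m_{p+1}-\mu_{p+1})(\mathbb E[h|\mathcal F_{p-1}])$. Its second moment is at most $C\,\mathbb E\|h\|^2/N$, and (15) applies.
- The last two are covered by (25) and $\rho_p\le\kappa$.

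*Identification of $W$.* On $E_p$, the definition of $B$ gives $W(x)=h_p(x)+m_{p+1}(a_x)-\eta_{p+1}(a_xh)$. Therefore

$$(\rho_p-1+z-W)(x)=\Delta_p(x)-\eta_{p+1}(a_x\Delta_{p+1}).$$

Now (23) follows from (15). ∎

### 3.3. Entropy asymptotics on path space

The log-likelihood ratio $\log(dP/d\Pi)$, evaluated at the first $q$ paths, is

$$L=\sum_{j\le q}\sum_p\log\big(1+u^j(\xi_p^j)\big).$$

Define

$$F=\frac1N\sum_{l<j\le q}\nu^j(T_{l,j}\nu^l),\qquad T_{l,j}=J_l+\frac{q-j}NJ_jJ_l.\tag{26}$$

The operators $T_{l,j}$ are admissible, and $\mathbb EF=0$.

**PROPOSITION 3.4.** *We have $L=\mathcal H+F+\mathcal E'+\mathcal E''$, where*

$$\mathbb E\mathcal E'=0,\qquad \mathbb E(\mathcal E')^2\le Cq\varepsilon^2,\qquad \mathbb E|\mathcal E''|\le Cq^{3/2}\varepsilon^2.$$

**PROOF.** Let $\phi(u)=(1+u)\log(1+u)-u$. Since $\eta_p(u^j)=0$,

$$L=\sum_{j\le q}\nu^j\big(\log(1+u^j)\big)+\sum_{j\le q}\bar\eta\big(\phi(u^j)\big).$$

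On the range of $u^j$ we have $|\log(1+u)-u|\le Cu^2$ and $|\phi(u)-u^2/2|\le C|u|^3$.

In the first sum, replace $\log(1+u^j)$ by $M_{j-1}$. The error is a martingale. By (20) and (21), its second moment is at most

$$C\sum_{j\le q}\big[\log(1+u^j)-M_{j-1}\big]_2^2\le Cq\varepsilon^2.$$

In the second sum, replace $\bar\eta(\phi(u^j))$ by $\|M_{j-1}\|^2/2$. The mean absolute error is at most

$$C\sum_{j\le q}\Big(\mathbb E\bar\eta(|u^j|^3)+[u^j-M_{j-1}]_2\,[u^j+M_{j-1}]_2\Big)\le Cq^{3/2}\varepsilon^2.$$

Expanding the squares in what remains,

$$\sum_{j\le q}\Big(\nu^j(M_{j-1})+\frac12\|M_{j-1}\|^2\Big)=F+D,\qquad D=\frac1{2N^2}\sum_{j\le q}(q-j)\|J_j\nu^j\|^2.$$

It remains to compare $D$ with $\mathcal H$. Write $\|J_j\nu^j\|^2=\sum_p\omega_{j,p}$, where

$$\omega_{j,p}=\|J_j\nu_p^j\|^2+2\nu_p^j\Big(J_j^2\sum_{r<p}\nu_r^j\Big).$$

By (16), $\|J_j\nu_p^j\|^2$ is bounded and has mean at most $C\eta_p(b^2)$. Applying (19) with a single label to the second term, we get $\mathbb E\omega_{j,p}^2\le C\eta_p(b^2)$. So replacing each $\omega_{j,p}$ in $D$ by $\mathbb E(\omega_{j,p}|\mathcal G_{j,p})$ produces a martingale error, with second moment at most $Cq^3S/N^4\le Cq\varepsilon^2$.

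The conditional means satisfy

$$\sum_p\mathbb E(\omega_{j,p}|\mathcal G_{j,p})=\|J_j\|_{\rm HS}^2+\int\|J_j\delta_x\|^2u^j(x)\,\bar\eta(dx)-\sum_p\|J_j(u^j1_{E_p})\|^2.$$

Since $\bar\eta(b^4)\le CS$, the last two terms are bounded by $C\sqrt S\|u^j\|+C\|u^j\|^2$. By (21) this has mean at most $CS\sqrt q/N$. Their contribution to $D$ therefore has mean absolute value at most $Cq^{5/2}S/N^3\le Cq^{3/2}\varepsilon^2$.

We are left with

$$\frac1{2N}\sum_{j\le q}\Big(\lambda-\frac jN\Big)\sum_i\frac{\gamma_i^2}{(1+j\gamma_i/N)^2}.$$

This is a Riemann sum for (18). The integrand, summed over $i$, is $CS$-Lipschitz. So the sum differs from $\mathcal H$ by at most $CS\lambda/N=Cq\varepsilon^2$. ∎

Taking expectations gives $|\mathrm{Ent}(P|\Pi)-\mathcal H|\le C\tau/\sqrt q$. By (17), this proves (7) and the upper bound in (6). The upper bound in (9) follows from Pinsker's inequality. If $S=0$, then $P=\Pi$ and $\Gamma=0$, so we assume $S>0$ from here on.

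### 3.4. Total variation estimates

Under $\mathbb G_\lambda$, the variable $\log(d\mathbb G_\lambda/d\mathbb G_0)$ has the law of

$$\Lambda=\mathcal H+\frac\lambda2\sum_i\gamma_i(Z_i^2-1),$$

where the $Z_i$ are independent standard normals. By (17), $\operatorname{Var}\Lambda\asymp\tau$.

**PROPOSITION 3.5.** *For every $1$-Lipschitz function $f$ on $\mathbb R$,*

$$|\mathbb Ef(L)-\mathbb Ef(\Lambda)|\le C\Big(\frac{\sqrt\tau+\tau}{q^{1/2}}+\frac{(\lambda\tau)^{1/3}}{q^{1/6}}\Big).\tag{27}$$

**PROOF.** By Proposition 3.4 we may replace $L$ by $\mathcal H+F$.

*Replacement.* Let $\zeta^1,\dots,\zeta^q$ be independent Gaussian white noises on $(\bar E,\bar\eta)$, independent of the particles. Let $\zeta_p^j$ be the restriction of $\zeta^j$ to $E_p$. An admissible $T$ is Hilbert–Schmidt, so $T\zeta^l$ is a Gaussian element of $\mathbb H$ with zero integral on each $E_p$. The particles have absolutely continuous laws, so $\nu_p^j(T\zeta^l)$ is well defined. It equals $\zeta^l(T\nu_p^j)$ almost surely.

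In (26), replace the $\nu_p^j$ by the $\zeta_p^j$ one at a time, in decreasing lexicographic order. Call the final result $F'$. No term of (26) contains two factors with the same label. So step $(j,p)$ changes $U+\nu_p^j(v^j)$ into $U+\zeta_p^j(v^j)$, where

$$v^j=\frac1N\sum_{l<j}T_{l,j}\nu^l+\frac1N\sum_{j<l\le q}T_{j,l}\zeta^l,$$

and both $U$ and $v^j$ are determined by $\mathcal G_{j,p}$ and the noises already inserted.

Condition on this information. Both $\nu_p^j(v^j)$ and $\zeta_p^j(v^j)$ are then centered, with third absolute moments at most $C\eta_p(|v^j|^3)$. Their variances differ by

$$\big|\eta_p((v^j)^2u^j)-\eta_p(v^ju^j)^2\big|\le C\eta_p\big((v^j)^2|u^j|\big).$$

By (19), and by (16) for the Gaussian part, $\mathbb E\bar\eta(|v^j|^\alpha)\le CS(\sqrt q/N)^\alpha$ for $\alpha=3,4$. Cauchy–Schwarz and (21) then give

$$\mathbb E\bar\eta\big((v^j)^2|u^j|\big)\le CS(\sqrt q/N)^3.$$

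Apply Taylor's formula and sum over $(j,p)$. For smooth Lipschitz $\varphi$,

$$|\mathbb E\varphi(F)-\mathbb E\varphi(F')|\le C\theta\big(\|\varphi''\|_\infty+\|\varphi'''\|_\infty\big),\qquad\theta=\frac{Sq^{5/2}}{N^3}=\frac{\lambda\tau}{\sqrt q}.$$

Mollifying $f(\mathcal H+\cdot)$ at scale $\theta^{1/3}$, we obtain

$$|\mathbb Ef(\mathcal H+F)-\mathbb Ef(\mathcal H+F')|\le C(\theta^{1/3}+\theta),$$

which is within the bound (27).

*The Gaussian form.* Let $\psi_i$ be orthonormal eigenfunctions of $\Gamma$. Put $\zeta_{ij}=\zeta^j(\psi_i)$ and $w_{ij}=(1+j\gamma_i/N)^{-1}$. By Lemma 2.3 and (26),

$$T_{l,j}\psi_i=\gamma_i(1+\lambda\gamma_i)\,w_{il}w_{ij}\,\psi_i.$$

Let $\sigma_i^2=\sum_{j\le q}w_{ij}^2$ and $Z_i=\sigma_i^{-1}\sum_{j\le q}w_{ij}\zeta_{ij}$. The $Z_i$ are independent standard normals, and

$$F'=\sum_i\frac{\gamma_i(1+\lambda\gamma_i)}{2N}\Big(\sigma_i^2(Z_i^2-1)-\sum_{j\le q}w_{ij}^2(\zeta_{ij}^2-1)\Big).$$

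Comparison with an integral gives $|\sigma_i^2-q/(1+\lambda\gamma_i)|\le C$. Thus $F'-(\Lambda-\mathcal H)$ is a sum over $i$ of independent centered terms, with variances at most $C\gamma_i^2q/N^2$. Its second moment is at most $C\tau/q$, which completes the proof. ∎

**PROOF OF (8).** The function $f_0(x)=(1-e^{-x})_+$ is $1$-Lipschitz, and

$$d_{\rm tv}(P,\Pi)=\mathbb Ef_0(L),\qquad d_{\rm tv}(\mathbb G_\lambda,\mathbb G_0)=\mathbb Ef_0(\Lambda).\tag{28}$$

If $\tau\le q^{1/8}$, then (8) follows directly from (27).

Suppose $\tau>q^{1/8}$. Chebyshev's inequality gives $\mathbb P(\Lambda\le\mathcal H/2)\le C/\tau$. Apply (27), after rescaling, to the piecewise linear function equal to $1$ below $\mathcal H/4$ and to $0$ above $\mathcal H/2$. Its Lipschitz constant is at most $C/\tau$, so

$$\mathbb P(L\le\mathcal H/4)\le C/\tau+Cq^{-1/6}.$$

Since $e^{-\mathcal H/4}\le C/\tau$, both distances in (28) are within $Cq^{-1/8}$ of $1$. ∎

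### 3.5. Lower bounds

The Gaussian approximation gives lower bounds only for large blocks. Small blocks are handled by testing a single path.

**LEMMA 3.6.** *For $q=1$, the lower bounds in (6) and (9) hold, and $1-d_{\rm tv}(P,\Pi)\le C/\tau$.*

**PROOF.** For probability measures $\mu,\mu'$ we have $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\le\mathrm{Ent}(\mu|\mu')$. By Cauchy–Schwarz,

$$|\mu(f)-\mu'(f)|^2\le2\,\mathrm{Ent}(\mu|\mu')\,(\mu+\mu')(f^2).\tag{29}$$

For $1\le p\le n$, put $\Theta_p=a_p(\xi_{p-1}^1,\xi_p^1)$ and $\bar\Theta_p=\mathbb E(\Theta_p|\mathcal F_{p-2})$. By (12) and the conditional exchangeability of generation $p-1$,

$$\bar\Theta_p=\mathbb E\big(\|h_p\|^2/G_{p-1}\,\big|\,\mathcal F_{p-2}\big).$$

Given $\mathcal F_{p-2}$, the variance of $h_p(y)$ integrates in $y$ to a value between $s_p/(\kappa N)$ and $\kappa s_p/N$. Its squared mean integrates to at most $s_p\|\rho_{p-1}-1\|^2$. By Lemma 2.1,

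$$\bar\Theta_p\ge\frac{s_p}{\kappa^2N}\quad\text{almost surely},\qquad[\bar\Theta_p]_4\le\frac{Cs_p}N.\tag{30}$$

Also $\mathbb E(\Theta_p^2|\mathcal F_{p-2})\le\kappa^2s_p$.

By (29) with $f=a_p$, the law of $(\xi_{p-1}^1,\xi_p^1)$ has entropy at least $cs_p/N^2$ relative to $\eta_{p-1}\otimes\eta_p$. Entropy relative to a product measure is superadditive over disjoint sets of coordinates. Summing over even and odd $p$ separately gives $\mathrm{Ent}(P|\Pi)\ge c\tau$.

Let $\Theta=\sum_p\Theta_p$, a function of the observed path. Splitting again by parity, $\Theta-\sum_p\bar\Theta_p$ is a sum of two martingales, with bounded increments and predictable variations at most $CS$. Under $\Pi$, the same is true of $\Theta$ itself. By (30) and Chebyshev's inequality, the event $\{\Theta\ge S/(2\kappa^2N)\}$ has $P$-probability at least $1-C/\tau$ and $\Pi$-probability at most $C/\tau$. This proves the last assertion, and also (9) when $\tau$ exceeds a constant $\tau_0(\kappa)$.

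Finally, suppose $\tau\le\tau_0$ and $S\ge s_*$. Let $f=\Theta/\sqrt S$. By (11) and (30),

$$P(f)-\Pi(f)\ge c\sqrt\tau,\qquad(P+\Pi)(f^4)\le C_*,$$

where $C_*$ depends on $\kappa$ and $s_*$. Let $f_K$ be $f$ truncated at $\pm K$, so that $(P+\Pi)((f-f_K)^2)\le C_*/K^2$. Apply (29) to $f-f_K$ and use the upper bound in (6):

$$2K\,d_{\rm tv}(P,\Pi)\ge P(f_K)-\Pi(f_K)\ge(c-C_*/K)\sqrt\tau.$$

A large fixed $K$ gives the lower bound in (9). ∎

**END OF THE PROOF OF THEOREM 1.1.** Both entropy and total variation increase with $q$. By Lemma 3.6, it is therefore enough to prove the lower bounds for $q$ larger than a constant. For (6) this is immediate from (7) and (17).

For (9), note that $\Lambda-\mathcal H$ is centered, with variance of order $\tau$ and fourth moment at most $C\tau^2$. Hölder's inequality gives $\mathbb E(\Lambda-\mathcal H)_+\ge c\sqrt\tau$. The Paley–Zygmund inequality then gives $\mathbb P(\Lambda\ge c\sqrt\tau)\ge c$. By (28),

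$$d_{\rm tv}(\mathbb G_\lambda,\mathbb G_0)\ge c\min(1,\sqrt\tau).$$

If $\tau\ge1$, we conclude by (8). If $\tau\le1$, then $\lambda\le\sqrt{\tau/s_*}$, so the right side of (27) is at most $C_*\sqrt\tau\,q^{-1/6}$, and we conclude by (28). ∎

**PROOF OF COROLLARY 1.4.** For a fixed model, $S_n$ is nondecreasing, so it is either zero or at least its first nonzero value. The first two equivalences thus follow from (6) and (9).

Suppose $\tau\to\infty$. Along subsequences with $q$ bounded, $d_{\rm tv}(P,\Pi)\to1$ by Lemma 3.6. Along subsequences with $q\to\infty$, the same follows from (8) and (28), since $\Lambda\to\infty$ in probability. Conversely, $\mathbb EL_-\le\mathbb Ee^{-L}\le1$, so Jensen's inequality and (6) give

$$1-d_{\rm tv}(P,\Pi)=\mathbb Ee^{-L_+}\ge e^{-1-C\tau}.$$

Hence $d_{\rm tv}(P,\Pi)\to1$ forces $\tau\to\infty$.

In the last assertion, $\sup_i|\lambda\gamma_i|\to0$. So $\mathcal H\to t^2/4$, and by Lyapunov's theorem $\Lambda$ converges in law to $\mathcal N(t^2/4,t^2/2)$. The integral of $f_0$ under this law is $\operatorname{erf}(t/4)$. The two limits now follow from (7), (8) and (28). ∎

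## References

[1] ARNESE, M. and LACKER, D. (2026). Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988.

[2] BEN AROUS, G. and ZEITOUNI, O. (1999). Increasing propagation of chaos for mean field models. *Ann. Inst. H. Poincaré Probab. Statist.* **35** 85–102.

[3] DEL MORAL, P., DOUCET, A. and PETERS, G. W. (2007). Sharp propagation of chaos estimates for Feynman–Kac particle models. *Theory Probab. Appl.* **51** 459–485.

[4] DEL MORAL, P. and GUIONNET, A. (1999). Central limit theorem for nonlinear filtering and interacting particle systems. *Ann. Appl. Probab.* **9** 275–297.

[5] DEL MORAL, P. and MICLO, L. (2001). Genealogies and increasing propagation of chaos for Feynman–Kac and genetic models. *Ann. Appl. Probab.* **11** 1166–1198.

[6] DEL MORAL, P., PATRAS, F. and RUBENTHALER, S. (2009). Tree based functional expansions for Feynman–Kac particle models. *Ann. Appl. Probab.* **19** 778–825.

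[7] HALL, P. and HEYDE, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

[8] JALOWY, J., KABLUCHKO, Z., LÖWE, M. and MARYNYCH, A. (2023). When does the chaos in the Curie–Weiss model stop to propagate? arXiv:2307.05335.

[9] JALOWY, J., LÖWE, M. and TERVEER, S. (2026). The speed of convergence for propagation of chaos in the mean-field Ising model. arXiv:2611.17911.

[10] KARJALAINEN, J., LEE, A., SINGH, S. S. and VIHOLA, M. (2023). On the forgetting of particle filters. arXiv:2309.08517.

[11] LACKER, D. (2021). Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. arXiv:2105.02983.

[12] LACKER, D. and LE FLEM, L. (2022). Sharp uniform-in-time propagation of chaos. arXiv:2205.12047.

[13] MOSSEL, E., O'DONNELL, R. and OLESZKIEWICZ, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* **171** 295–341.

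[14] PINELIS, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

[15] SHIGA, T. and TANAKA, H. (1985). Central limit theorem for a system of Markovian particles with mean field interactions. *Z. Wahrsch. Verw. Gebiete* **69** 439–459.

[16] TALAGRAND, M. (2011). *Mean Field Models for Spin Glasses, Volume I*. Springer, Berlin.

[17] Sharp propagation of chaos for planar Coulomb particles with memory. Preprint, arXiv:2612.49601.
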